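\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}

\title{Minimax Rates for Caching and Model Multiplexing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of serving a large language model can be reduced by caching responses and by sending each uncached query to the model that handles it most cheaply. Zhu et al.\ (2023) formulated the problem of learning both decisions from data. We determine its offline and online minimax rates up to universal constants. The rates hold for every number of queries $n$, cache size $1\le L<n$, number of models $K$, cost range and sample size.

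For example, let costs lie in $[0,1]$ and let $L\le n/2$. With one model, the minimax regret over $T\ge L$ rounds is $\Theta(\sqrt{LT})$, however large $n$ is. The best previous bounds were $\tilde O(\sqrt{nT})$ and $\Omega(\sqrt T)$. With $K\ge2$ models and $T\ge Kn$, it is $\Theta(\sqrt{KnT})$. The corresponding offline rates for large samples of size $N$ are $\sqrt{L/N}$ and $\sqrt{n\log(K)/N}$. These online rates are attained by Least Expected Cost eviction with a new cost estimate.
\end{abstract}

\section{Introduction}

Every call to a large language model (LLM) is expensive, and many calls repeat earlier ones. A serving system can therefore save work in two ways. It can store some responses in a cache, and it can use a multiplexer to choose a model whenever the cache misses. Both choices depend on query frequencies and processing costs, which have to be learned.

\citet{zhu} gave the first statistical analysis of the joint problem. For $n$ distinct queries, a cache of size $L$ and costs in $[B_1,B_2]$, they state the regret bound
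\[
O\Big(\frac{(B_2-B_1)B_2}{B_1}\,L^2n\log^2(nT)\sqrt T\Big)
\]
for one or two models, together with a lower bound of $\Omega(\sqrt T)$. For one model, \citet{liua,liub} improved the upper bound to $\tilde O(\sqrt{nT})$. The remaining dependence on $n$ is a serious limitation, since the number of possible prompts can exceed any realistic horizon.

We close the gap between the upper and lower bounds in all parameters. It turns out that caching can be learned at a rate free of $n$, and that this becomes impossible once there is a second model. Table~\ref{tab} shows the most common regime, and Theorems~\ref{thm:off} and~\ref{thm:on} give the general result.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Setting & \citet{zhu} & \citet{liua,liub} & This paper\\
\midrule
Offline, $K=1$ & $\tilde O(L\sqrt{n/(B_1N)})$ & $\tilde O(\sqrt{n/N})$ & $\Theta(\sqrt{L/N})$\\
Online, $K=1$ & $\tilde O(L^2n\sqrt T/B_1)$ & $\tilde O(\sqrt{nT})$ & $\Theta(\sqrt{LT})$\\
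Offline, $K\ge2$ & $\tilde O(L\sqrt{n/(B_1N)})$ for $K=2$ & -- & $\Theta(\sqrt{n\log (K)/N})$\\
Online, $K\ge2$ & $\tilde O(L^2n\sqrt T/B_1)$ for $K=2$ & -- & $\Theta(\sqrt{KnT})$\\
\bottomrule
\end{tabular}
\caption{Rates with $K$ models when $L\le n/2$, $B_2=1$ and $B_1\le1/2$. Offline rates are capped at $1$ and online rates at $T$.}
\label{tab}
\end{table}

Three difficulties have to be overcome.
\begin{itemize}
\item \textbf{Restricted admission.} A response can enter the cache only when its query arrives. This obstructs bandit algorithms that draw a fresh random action in every round. We keep the greedy eviction rule of Zhu et al.\ and change the cost estimate.
\item \textbf{The price of confidence intervals.} Intervals that hold for all queries and rounds introduce logarithmic factors. Our estimate may exceed the true mean, but its expected maximal overshoot is a small multiple of that mean.
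\item \textbf{Small and large caches.} Two small caches differ in few entries, while a good large cache rarely misses. A tight analysis has to use both facts, and it has to separate errors in frequencies from errors in costs.
\end{itemize}

Section~\ref{sec:form} defines the problem. Section~\ref{sec:one} treats one model and Section~\ref{sec:many} treats several, each in the population, offline and online settings. The proofs are in the appendices.

\subsection{Related work}

\paragraph{Cache replacement algorithms}
The Least Expected Cost (LEC) rule \citep{bahn} ranks items by frequency times cost, whereas Least Frequently Used (LFU) ranks them by frequency. For known costs and adversarial requests, regret of order $\sqrt{LT}$ was established by \citet{paschos} and \citet{bhatt}. Our one-model result gives the same order for stochastic requests whose costs are unknown and observed only on misses. \citet{quan} study unknown miss costs in edge caching and obtain instance-dependent logarithmic regret.

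\paragraph{Learning to cache for LLM inference}
The closest results are those in Table~\ref{tab}. Beyond the model studied here, \citet{liua} allow offline logs with missing costs, and \citet{liub} allow approximate semantic matches. \citet{yang} allow responses of different sizes. For equal sizes their regret bound is $\tilde O(\sqrt{n\min(L,n-L)T})$. \citet{ataa,atab} treat continuous query spaces and multi-turn conversations. We do not address these extensions. For the joint problem with multiplexing, we know of no earlier improvement on the bounds of Zhu et al.

\paragraph{Combinatorial bandits}
The uncached queries can be viewed as the arms played in a semi-bandit. Mirror descent attains logarithm-free rates there \citep{abl,zimmert}, but resamples its action in every round. Bounding the expected overshoot of an index is the idea behind MOSS \citep{moss}. Its combinatorial version \citep{ye} retains a logarithm of the action size. Our estimate combines that idea with a dependence on the mean, as in small-loss bounds \citep{neu}. Confidence widths that decay faster than the inverse square root of the sample size were used for another purpose by \citet{slzz}. We charge estimation errors to actual observations as in \citet{wangchen}. Our online lower bound adapts the argument of \citet{auer} and the partition into groups used by \citet{kveton}.

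\section{Formulation}\label{sec:form}

We use the model of \citet{zhu}. Queries are drawn independently from an unknown distribution $P$ on a set $\cQ$ of size $n$. A cache is a set $\cL\subset\cQ$ with $|\cL|\le L$, where $1\le L<n$. A hit is free. A miss has a random cost in a known interval $[B_1,B_2]$, where $0\le B_1\le B_2$ and $B_2>0$. Write
\[
D=B_2-B_1,\qquad M=n-L,\qquad \alpha=\frac Mn,\qquad V=M\log\frac nM .
\]
Thus $\alpha$ is the fraction of queries left out of a full cache. Logarithms are natural, and $a\asymp b$ means that $a/b$ lies between two positive universal constants. If $L\le n/2$, then $\alpha\asymp1$ and $V\asymp L$, by \eqref{eq:V} below. Ties are broken in a fixed order.

\subsection{Caching without model multiplexing}

With one model, a miss on $q$ has unknown mean cost $c^\star(q)$, and
\[
\cost(\cL)=\sum_{q\notin\cL}P(q)c^\star(q),\qquad \cost^\star=\min_{|\cL|\le L}\cost(\cL).
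\]
An offline rule receives $N$ independent query--cost samples and returns a cache $\hat\cL$. Its excess cost is $\E[\cost(\hat\cL)]-\cost^\star$.

An online policy starts with $\cL_1=\emptyset$. In round $t$ it sees $q_t$, and it observes a fresh cost sample only if $q_t\notin\cL_t$. It then chooses a cache $\cL_{t+1}\subseteq\cL_t\cup\{q_t\}$. The horizon $T$ is known, and
\[
\Reg(T)=\sum_{t=1}^T\big(\E[\cost(\cL_t)]-\cost^\star\big).
\]

\subsection{Caching with model multiplexing}

With $K$ models, processing $q$ by model $k$ has cost $C_k(q)\in[B_1,B_2]$ with mean $c_k^\star(q)$. A multiplexer is a map $\pi:\cQ\to[K]$, and
\[
\cost(\cL,\pi)=\sum_{q\notin\cL}P(q)c^\star_{\pi(q)}(q).
\]
The optimal cost, excess cost and regret are now defined with $(\cL,\pi)$ in place of $\cL$. As in Zhu et al., an offline sample contains the costs of all the models on its query. Online, $\pi_t$ is chosen from the first $t-1$ rounds, and a miss reveals only the cost of model $\pi_t(q_t)$.

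Let $\mathfrak E_K(N)$ be the minimax excess cost and $\mathfrak R_K(T)$ the minimax regret. The infimum is over all randomized rules or policies. The supremum is over all $P$ and all cost distributions on $[B_1,B_2]$.

We normalize costs by writing $C_k(q)=B_1+DX_k(q)$ with $X_k(q)\in[0,1]$, and set $\mu(q,k)=\E X_k(q)$. If $D=0$, we take $X_k(q)=0$.

\section{Optimal Caching without Model Multiplexing}\label{sec:one}

\subsection{Population setting}

When $P$ and $c^\star$ are known, it is optimal to cache the $L$ queries with the largest $P(q)c^\star(q)$. The $M$ least frequent queries have total probability at most $\alpha$, so
\begin{equation}\label{eq:small}
\cost^\star\le B_2\alpha .
\end{equation}
The same bound holds with several models. It also holds when $P$ and the costs are replaced by any distribution and any estimates in $[B_1,B_2]$.

\subsection{Finite sample setting: Offline learning}

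Let $\hat P$ be the empirical query distribution and $\hat c(q)$ the average observed cost of $q$, with $\hat c(q)=B_1$ if $q$ is unseen. The plug-in rule caches the $L$ queries with the largest $\hat P(q)\hat c(q)$.

\begin{theorem}\label{thm:off1}
For every $N\ge1$, the plug-in rule has excess cost at most $B_2\sqrt{L/N}$. Moreover,
\[
\mathfrak E_1(N)\asymp B_2\min\big\{\alpha,\sqrt{\alpha V/N}\big\}.
\]
In particular, $\mathfrak E_1(N)\asymp B_2\sqrt{L/N}$ when $L\le n/2$ and $N\ge L$.
\end{theorem}

The proof is in Appendix~\ref{app:off}. The upper bound needs no pessimism, no lower bound on $P(q)$ or $B_1$, and no relation between $N$ and $n$.

\subsection{Finite sample setting: Online learning}

Online, a query whose cost is overestimated may stay in the cache and never be measured again. The estimate therefore needs a downward correction. Fix $\epsilon>0$. Suppose that in the first $t$ rounds model $k$ has processed $q$ exactly $s$ times, and that the normalized costs of these calls sum to $S$. Define
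\begin{equation}\label{eq:index}
\hat\mu_t(q,k)=\frac{\big(S-(S/\epsilon)^{1/3}\big)_+}{s},\qquad
\hat c_{k,t}(q)=B_1+D\hat\mu_t(q,k),
\end{equation}
with $\hat\mu_t(q,k)=0$ if $s=0$. The correction $(S/\epsilon)^{1/3}$ exceeds the fluctuation scale $\sqrt S$ until $S=\epsilon^{-2}$. At that point the empirical mean has relative error of order $\epsilon$, which is all the accuracy we need.

Algorithm~\ref{alg} is written for any $K$, so that it also serves in Section~\ref{sec:many}. It uses the empirical distribution $\hat P_t$ of $q_1,\dots,q_t$ and the number
\[
H=L+(K-1)n .
\]

\begin{algorithm}[ht]
\caption{LEC with a cube-root correction}\label{alg}
\begin{algorithmic}[1]
\State If $\alpha T\ge H$ (LEC mode), set $\epsilon=\frac1{16}\sqrt{H/(\alpha T)}$ and use the estimates \eqref{eq:index}.
\State If $\alpha T<H$ (LFU mode), use the constant estimates $\hat c_{k,t}(q)=B_2$.
\For{$t=1,\dots,T$}
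\State Set $\pi_t(q)=\argmin_k\hat c_{k,t-1}(q)$ and receive $q_t$.
\State If $q_t\notin\cL_t$, call model $\pi_t(q_t)$ and record its cost.
\State Update the scores $I_t(q)=t\hat P_t(q)\min_k\hat c_{k,t}(q)$, and set $\cL_{t+1}=\cL_t$.
\If{$q_t\notin\cL_t$ and $|\cL_t|<L$}
\State Add $q_t$ to $\cL_{t+1}$.
\ElsIf{$q_t\notin\cL_t$ and $I_t(q_t)>\min_{q\in\cL_t}I_t(q)$}
\State Replace a query of minimum score in $\cL_{t+1}$ by $q_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:on1}
For every $T\ge1$,
\[
\mathfrak R_1(T)\asymp B_2\min\big\{T,\,L+\sqrt{\alpha VT}\big\}+D\min\big\{\alpha T,\sqrt{\alpha LT}\big\},
\]
and Algorithm~\ref{alg} attains this rate. In particular, its regret is $O(B_2\sqrt{LT})$ for every $n$, and $\mathfrak R_1(T)\asymp B_2\sqrt{LT}$ when $L\le n/2$ and $T\ge L$.
\end{theorem}

The proof is in Appendix~\ref{app:on}. The rates in Theorems~\ref{thm:off1} and~\ref{thm:on1} stay positive as $D\to0$, because the frequencies still have to be learned. The upper bounds stated by \citet{zhu} are proportional to $D$, so they need an additional term when costs are nearly constant. Such a term does appear in their proofs.

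\section{Optimal Caching and Model Multiplexing}\label{sec:many}

\subsection{Population setting}

An optimal multiplexer sends $q$ to a model minimizing $c_k^\star(q)$. An optimal cache holds the $L$ queries with the largest $P(q)\min_kc_k^\star(q)$. This solution uses $M$ of the $Kn$ query--model pairs. The number of unused pairs is $Kn-M=H$, and these are the pairs on which we will charge underestimation errors. A second model raises their number from $L$ to $L+n$.

\subsection{Finite sample setting: Offline learning}

The plug-in rule now applies the population solution to $\hat P$ and the empirical mean costs $\hat c_k(q)$, again with value $B_1$ on unseen queries.

\begin{theorem}\label{thm:off}
For all $K,N\ge1$,
\[
\mathfrak E_K(N)\asymp B_2\min\Big\{\alpha,\sqrt{\frac{\alpha V}N}\Big\}
+D\min\Big\{\alpha,\sqrt{\frac{\alpha M\log K}N}\Big\}.
\]
The plug-in rule attains this rate if $\alpha N\ge\max\{V,M\log K\}$. LFU attains it if $V\le\alpha N<M\log K$, and a uniformly random full cache attains it if $\alpha N<V$. In the last two cases the multiplexer is arbitrary.
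\end{theorem}

The proof is in Appendix~\ref{app:off}.

\subsection{Finite sample setting: Online learning}

The following theorem is our main result.

\begin{theorem}\label{thm:on}
For all $K,T\ge1$ and on every instance, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le16B_2L+13B_2\sqrt{\alpha VT}+188D\min\big\{\alpha T,\sqrt{\alpha HT}\big\}.
\end{equation}
Together with the trivial bound $B_2T$, this is optimal:
\[
\mathfrak R_K(T)\asymp B_2\min\big\{T,\,L+\sqrt{\alpha VT}\big\}+D\min\big\{\alpha T,\sqrt{\alpha HT}\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:on}. The three terms of \eqref{eq:main} pay for filling the cache, learning the frequencies and learning the costs. For $K\ge2$ we have $\alpha H\asymp K(n-L)$, so at long horizons the last term has order $D\sqrt{K(n-L)T}$. The dependence on the number of models is $\sqrt K$ online and $\sqrt{\log K}$ offline, where every sample reports on all models.

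\section{Conclusions}

We have determined the offline and online minimax rates of tabular caching and model multiplexing. The results are theoretical, and the constants have not been optimized. Several questions remain.
\begin{itemize}
\item Can the full rate of Theorem~\ref{thm:on} be attained without knowing the horizon or the cost range?
\item Can one policy attain this rate and also the optimal instance-dependent regret?
\item Do the one-model bounds remain free of $n$ when responses have different sizes or matches are approximate?
\end{itemize}

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}\label{app:aux}

A \emph{configuration} is a set $A\subset\cQ\times[K]$ of $M$ pairs with distinct queries. It describes a full cache and a multiplexer by listing the uncached queries and their models. Let $U(A)$ be the set of these queries. Then
\begin{equation}\label{eq:split}
\cost(A)=B_1P(U(A))+Du(A)\ge B_2u(A),\qquad u(A):=\sum_{(q,k)\in A}P(q)\mu(q,k).
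\end{equation}
Filling a cache cannot increase its cost. We may therefore fix a configuration $A^\star$ with $\cost(A^\star)=\cost^\star$, and we put $U^\star=U(A^\star)$.

We have $V=n\alpha\log(1/\alpha)$ and $L=n(1-\alpha)$. The elementary bounds $1-\alpha\le\log(1/\alpha)\le(1-\alpha)/\sqrt\alpha$ give
\begin{equation}\label{eq:V}
\alpha L\le V\le L,\qquad V\log(1/\alpha)\le L .
\end{equation}

The first lemma bounds the bias caused by choosing a configuration from the data. Its second part uses the standard small-loss argument for a finite class.

\begin{lemma}\label{lem:select}
Let $(q_i,x_i)_{i\le t}$ be i.i.d., with $q_i\sim P$ and $x_i\in[0,1]^J$. For $A\subseteq\cQ\times[J]$ put
\[
\hat f(A)=\frac1t\sum_{i=1}^t\sum_{k=1}^J\one((q_i,k)\in A)\,x_{i,k},\qquad f(A)=\E\hat f(A).
\]
Let $\hat A$ be a random configuration in $\cQ\times[J]$, depending arbitrarily on the sample, and let $z=\E[f(\hat A)-\hat f(\hat A)]$.
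\begin{enumerate}
\item[(a)] If $J=1$, then $z\le\sqrt{L/t}$.
\item[(b)] If $\hat f(\hat A)\le\kappa\alpha$ almost surely for some $\kappa\ge1$, then
\[
z\le\sqrt{6\kappa\alpha W/t}+6W/t,\qquad\text{where } W=V+M\log J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\xi(q)=\hat f(\{(q,1)\})-f(\{(q,1)\})$. Then $\E\xi(q)=0$ and $\E\xi(q)^2\le P(q)/t$. Passing to the complement of $U(\hat A)$, which has $L$ elements, gives
\[
z=\E\sum_{q\notin U(\hat A)}\xi(q)\le\sqrt L\;\E\|\xi\|_2\le\sqrt{L/t}.
\]

(b) If $J=1$ and $\alpha\ge1/2$, then $L\le4\alpha V$ by \eqref{eq:V}, and (a) suffices. Otherwise $Jn/M\ge2$, so $W=M\log(Jn/M)\ge M\log2$. The number of configurations is then $\binom nMJ^M\le e^{M+W}\le e^{3W}$.

For $Y\in[0,1]$ and $\lambda>0$, the bound $e^{-\lambda Y}\le1-\lambda Y+\lambda^2Y/2$ gives $\E e^{-\lambda Y}\le e^{-\lambda(1-\lambda/2)\E Y}$. For a fixed configuration $A$, the variable $t\hat f(A)$ is a sum of $t$ independent variables in $[0,1]$. Hence
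\[
\E\exp\big(\lambda t[(1-\lambda/2)f(A)-\hat f(A)]\big)\le1 .
\]
Summing over $A$ and applying Jensen's inequality gives $\E\max_A[(1-\lambda/2)f(A)-\hat f(A)]\le3W/(\lambda t)$. Since $\E f(\hat A)\le z+\kappa\alpha$,
\[
z\le\frac\lambda2(z+\kappa\alpha)+\frac{3W}{\lambda t}.
\]
We may assume $z>0$. Optimizing over $\lambda$ gives $z^2\le(6W/t)(z+\kappa\alpha)$, which implies the claim.
\end{proof}

Put $\phi_t=\sqrt{6\alpha V/t}+6V/t$.

\begin{lemma}\label{lem:freq}
Let $\hat P$ be the empirical distribution of $t$ independent queries, and let $\hat c_k(q)\in[B_1,B_2]$ be arbitrary random variables. Let $\hat A$ minimize $\sum_{(q,k)\in A}\hat P(q)\hat c_k(q)$ over configurations, and put $U=U(\hat A)$.
\begin{enumerate}
\item[(a)] We have $B_1\E[P(U)-\hat P(U)]\le B_2\phi_t$.
\item[(b)] If $\hat c_k(q)\equiv B_2$, as in LFU, then $\E[\cost(\hat A)]-\cost^\star\le B_2\phi_t+D\alpha$.
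\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $B_1>0$. By \eqref{eq:small} applied to the estimates, $B_1\hat P(U)\le B_2\alpha$. Apply Lemma~\ref{lem:select}(b) to $U\times\{1\}$ with $J=1$, $x_i\equiv1$ and $\kappa=B_2/B_1$. The claim follows because $B_1\le B_1\sqrt\kappa\le B_2$.

(b) Let $p^\star=\min_{|U'|=M}P(U')\le\alpha$. Here $U$ minimizes $\hat P$ over sets of size $M$, so $\hat P(U)\le\alpha$ and $\E\hat P(U)\le p^\star$. Lemma~\ref{lem:select}(b) with $\kappa=1$ gives $\E P(U)\le p^\star+\phi_t$. Finally, $\cost(\hat A)\le B_2P(U)$ and $\cost^\star\ge B_1p^\star$.
\end{proof}

The next lemma contains the two properties of the estimate \eqref{eq:index} that we use.

\begin{lemma}\label{lem:index}
Let $X_1,X_2,\dots$ be i.i.d.\ in $[0,1]$, with mean $\mu$ and partial sums $S_s$. Let $0<\epsilon\le1/16$. Put $\ell_0=0$ and $\ell_s=(S_s-(S_s/\epsilon)^{1/3})_+/s$ for $s\ge1$. Then
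\[
\text{(a)}\quad\E\sup_{s\ge0}(\ell_s-\mu)_+\le1024\,\epsilon\mu,\qquad\qquad
\text{(b)}\quad\E\sum_{s\ge0}\big((1-2\epsilon)\mu-\ell_s\big)_+\le\frac6\epsilon .
\]
\end{lemma}

\begin{proof}
Both claims are trivial for $\mu=0$, so assume $\mu>0$.

(a) For $\beta\ge2$ let $Z_\beta=\sup_{s\ge1}(S_s-\beta)/s$. For $y>1$, convexity and the inequality $y-1\le y\log y$ give
\[
\E y^{X_1}\le1+(y-1)\mu\le y^{y\mu}.
\]
Thus $y^{S_s-sy\mu}$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives $\PP(Z_\beta>y\mu)\le y^{-\beta}$. Integrating, we obtain for every $r\ge1$
\begin{equation}\label{eq:Z}
\E\big(Z_\beta/r-\mu\big)_+\le\frac\mu r\int_r^\infty y^{-\beta}\,dy\le\frac{2\mu}\beta\,r^{-\beta}.
\end{equation}

Suppose $\ell_s>0$, and let $b=(S_s/\epsilon)^{1/3}$. Then $\epsilon b^3=S_s>b$, so $b>\epsilon^{-1/2}\ge4$. Choose $\beta\in\{2,4,8,\dots\}$ with $2\beta\le b<4\beta$. Then $2\beta<S_s<64\epsilon\beta^3$. Hence $r_\beta:=1+1/(64\epsilon\beta^2)$ is at most $1+\beta/S_s$, and
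\[
r_\beta\,s\ell_s\le(1+\beta/S_s)(S_s-2\beta)\le S_s-\beta .
\]
This shows that $\ell_s\le Z_\beta/r_\beta$. Therefore
\[
\sup_s(\ell_s-\mu)_+\le\sum_{\beta\in\{2,4,8,\dots\}}(Z_\beta/r_\beta-\mu)_+ .
\]
Put $w=128\epsilon\beta$. Since $\beta/2\ge1$, Bernoulli's inequality gives $r_\beta^{\beta/2}\ge1+1/w$. By \eqref{eq:Z}, the term indexed by $\beta$ has expectation at most
\[
256\epsilon\mu\,\frac{w}{(1+w)^2}\le256\epsilon\mu\min\{w,1/w\}.
\]
The values of $w$ form a geometric sequence with ratio $2$, so these minima sum to at most $4$.

(b) The function $(x-(x/\epsilon)^{1/3})_+=x^{1/3}(x^{2/3}-\epsilon^{-1/3})_+$ is nondecreasing on $[0,\infty)$. Evaluating it at $\min\{S_s,s\mu\}$ gives
\[
\ell_s\ge\min\{S_s/s,\mu\}-(\mu/\epsilon)^{1/3}s^{-2/3}\qquad(s\ge1).
\]
Consequently,
\[
\big((1-2\epsilon)\mu-\ell_s\big)_+\le\big(\mu-S_s/s-\epsilon\mu\big)_++\big((\mu/\epsilon)^{1/3}s^{-2/3}-\epsilon\mu\big)_+ .
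\]
By the Chernoff bound $\PP(\mu-S_s/s>x)\le e^{-sx^2/(2\mu)}$, the first terms have total expectation at most
\[
\int_{\epsilon\mu}^\infty\sum_{s\ge1}e^{-sx^2/(2\mu)}\,dx\le\int_{\epsilon\mu}^\infty\frac{2\mu}{x^2}\,dx=\frac2\epsilon .
\]
The second terms vanish for $s\ge s_0:=1/(\mu\epsilon^2)$, so they sum to at most $3(\mu/\epsilon)^{1/3}s_0^{1/3}=3/\epsilon$. The term $s=0$ is at most $1\le1/\epsilon$.
\end{proof}

The last lemma is a form of Fano's inequality for partial recovery.

\begin{lemma}\label{lem:fano}
Let $v$ be a random subset of a finite set. Let $0<p\le1/2$, and let $\mathcal A$ be a family of sets such that $\E p^{-|A\cap v|}\le(2-p)^M$ for every $A\in\mathcal A$. Given $v$, let the data have law $\PP_v$. Suppose that some law $\PP_0$ satisfies $\KL(\PP_v\|\PP_0)\le\frac M6\log\frac1p$ for all $v$. Then every randomized estimator $\hat A\in\mathcal A$ has $\E|\hat A\cap v|\le5M/6$.
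\end{lemma}

\begin{proof}
We use the Donsker--Varadhan inequality $\E_{\PP}h\le\KL(\PP\|\mathbb Q)+\log\E_{\mathbb Q}e^h$. Let $\PP$ be the joint law of $v$, the data and the estimator's random seed. Let $\mathbb Q$ be the law under which the data are instead drawn from $\PP_0$, independently of $v$. Taking $h=|\hat A\cap v|\log(1/p)$ gives
\[
\log(1/p)\,\E|\hat A\cap v|\le\frac M6\log(1/p)+M\log(2-p).
\]
The function $p^2(2-p)^3$ increases on $[0,1/2]$ and equals $27/32$ at $1/2$. Hence $\log(2-p)\le\frac23\log(1/p)$, which finishes the proof.
\end{proof}

\section{Proof of Theorems~\ref{thm:off1} and~\ref{thm:off}}\label{app:off}

\begin{proof}
\textbf{Upper bound.}
The plug-in configuration $\hat A$ minimizes
\[
\widehat\cost(A)=\sum_{(q,k)\in A}\hat P(q)\hat c_k(q)=B_1\hat P(U(A))+D\hat u(A),
\]
where $\hat u$ is the function $\hat f$ of Lemma~\ref{lem:select} for the normalized costs. Since $\E\,\widehat\cost(\hat A)\le\E\,\widehat\cost(A^\star)=\cost^\star$,
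\begin{equation}\label{eq:erm}
\E[\cost(\hat A)]-\cost^\star\le\E[\cost(\hat A)-\widehat\cost(\hat A)].
\end{equation}
For $K=1$, apply Lemma~\ref{lem:select}(a) to the observed costs divided by $B_2$. This bounds \eqref{eq:erm} by $B_2\sqrt{L/N}$, the first claim of Theorem~\ref{thm:off1}. The rest of that theorem is the case $K=1$ of Theorem~\ref{thm:off}, which we now prove.

We have $B_2\hat u(\hat A)\le\widehat\cost(\hat A)\le B_2\alpha$. Split the right side of \eqref{eq:erm} as in \eqref{eq:split}. Apply Lemma~\ref{lem:freq}(a) to the first part, and Lemma~\ref{lem:select}(b) with $J=K$ and $\kappa=1$ to the second. With $W=V+M\log K$, the excess cost is at most
\[
B_2\phi_N+D\big(\sqrt{6\alpha W/N}+6W/N\big).
\]
If $\alpha N\ge V$, then $\phi_N\le9\sqrt{\alpha V/N}$. If also $\alpha N\ge M\log K$, then $W/N\le\sqrt{2\alpha W/N}$. Since $D\le B_2$, the last display then has the required order. If $V\le\alpha N<M\log K$, Lemma~\ref{lem:freq}(b) gives the required bound for LFU. If $\alpha N<V$, a uniformly random full cache has expected cost at most $B_2\alpha$, as required.

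\medskip\noindent\textbf{Lower bound.}
It suffices to prove a lower bound for each of the two terms separately. We may assume that the rule returns a configuration.

\emph{Frequencies.} Let every cost equal $B_2$, and first suppose $\alpha\le1/2$. Draw $v$ uniformly from the subsets of $\cQ$ of size $M$, and set
\[
P_v(q)=\frac{1-\delta\one(q\in v)}{n-\delta M},\qquad\delta=\min\Big\{1,\sqrt{\frac V{12\alpha N}}\Big\}.
\]
Leaving a set $U$ of size $M$ uncached has excess cost at least $B_2\delta(M-|U\cap v|)/n$. Let $\PP_0$ be the law of $N$ uniform queries. Bounding the one-sample KL divergence by the $\chi^2$ divergence gives
\[
\KL(\PP_v\|\PP_0)\le N\frac{\delta^2\alpha(1-\alpha)}{(1-\delta\alpha)^2}\le2N\delta^2\alpha\le\frac V6=\frac M6\log\frac1\alpha .
\]
For fixed $U$, the variable $|U\cap v|$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(M,\alpha)$ \citep[Theorem~4]{hoeff}, so $\E\alpha^{-|U\cap v|}\le(2-\alpha)^M$. By Lemma~\ref{lem:fano} with $p=\alpha$, the excess cost averaged over $v$ is at least
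\[
\frac{B_2\delta\alpha}6\ge\frac{B_2}{21}\min\big\{\alpha,\sqrt{\alpha V/N}\big\}.
\]

If $\alpha>1/2$, use this construction on a fixed set of $2L$ queries and give the other queries probability zero. The smaller problem has parameters $\alpha'=1/2\ge\alpha/2$ and $V'=L\log2\ge V/2$. Thus, for all $n$, $L$ and $N$, there is a prior on instances with constant cost $B_2$ under which every rule has average excess cost at least
\begin{equation}\label{eq:lbfreq}
\frac{B_2}{42}\min\big\{\alpha,\sqrt{\alpha V/N}\big\}.
\end{equation}

\emph{Costs.} We may assume $K\ge2$ and $D>0$. Let $P$ be uniform. Fix $M$ queries, and form $v$ by pairing each of them with an independent uniformly random model. Let the normalized costs be independent Bernoulli variables with means
\[
\mu(q,k)=\tfrac12-\delta\one((q,k)\in v),\qquad\delta=\min\Big\{\frac12,\sqrt{\frac{M\log K}{24\alpha N}}\Big\}.
\]
A configuration $A$ has excess cost $D\delta(M-|A\cap v|)/n$. Let $\PP_0$ be the law of the data when all means are $1/2$. A sample involves one pair of $v$ with probability $\alpha$ and none otherwise, so
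\[
\KL(\PP_v\|\PP_0)\le4N\alpha\delta^2\le\frac M6\log K .
\]
For fixed $A$, the variable $|A\cap v|$ is binomial with at most $M$ trials and success probability $1/K$. Lemma~\ref{lem:fano} with $p=1/K$ shows that the average excess cost is at least
\[
\frac{D\delta\alpha}6\ge\frac D{30}\min\big\{\alpha,\sqrt{\alpha M\log (K)/N}\big\}.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:on1} and~\ref{thm:on}}\label{app:on}

Theorem~\ref{thm:on1} follows from Theorem~\ref{thm:on} by setting $K=1$, so that $H=L$, and using \eqref{eq:V}. We prove Theorem~\ref{thm:on}.

\begin{proof}
\textbf{Upper bound.}
The regret is at most $B_2T$, so we may assume $T>L$.

\emph{Step 1: the cache minimizes the estimated cost.} This step is the observation in Lemma~2 of \citet{zhu}. We claim that after each round, every cached query has a score at least as large as that of every uncached query. Up to the round in which the cache fills, it contains all queries seen so far, and the others have score zero. Afterwards we argue by induction, noting that only the score of $q_t$ changes in round $t$. On a hit this score cannot decrease. On a miss, the comparison with the smallest cached score restores the claim.

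If $|\cL_t|<L$, pad it to size $L$ with unseen queries, for the analysis only. Let $U_t$ be the complement of the padded cache, and let $A_t=\{(q,\pi_t(q)):q\in U_t\}$. The configuration $A_t$ is determined by the first $t-1$ rounds. By the claim, for $t\ge2$ it minimizes $\sum_{(q,k)\in A}\hat P_{t-1}(q)\hat c_{k,t-1}(q)$.

Each request for a padding query fills a cache slot, so all such requests together cost at most $B_2L$. The configurations $A_1,\dots,A_L$ contribute at most another $B_2L$. Hence
\begin{equation}\label{eq:R}
\Reg(T)\le2B_2L+R,\qquad R:=\sum_{t=L+1}^T\E[\cost(A_t)-\cost^\star].
\end{equation}
Using $\log x\le\sqrt x$ and \eqref{eq:V}, we have
\[
V\log\frac TL=V\log\frac{\alpha T}V+V\log\frac V{\alpha L}\le\sqrt{\alpha VT}+L .
\]
It follows that
\begin{equation}\label{eq:phisum}
\sum_{t=L+1}^T\phi_{t-1}\le2\sqrt{6\alpha VT}+6V\Big(1+\log\frac TL\Big)\le11\sqrt{\alpha VT}+12L .
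\end{equation}
In LFU mode, \eqref{eq:R}, \eqref{eq:phisum} and Lemma~\ref{lem:freq}(b) give
\[
\Reg(T)\le14B_2L+11B_2\sqrt{\alpha VT}+D\alpha T .
\]
This proves \eqref{eq:main} when $\alpha T<H$. From now on we are in LEC mode, so $\epsilon\le1/16$.

\emph{Step 2: decomposition.} For $t>L$, let $\widetilde\cost_t(A)=\sum_{(q,k)\in A}P(q)\hat c_{k,t-1}(q)$. This combines the true frequencies with the estimated costs. The pairs in $A_t\cap A^\star$ cancel, and so
\[
\cost(A_t)-\cost^\star=F_t+DE_t^++DE_t^-,
\]
where
\begin{align*}
F_t&=\widetilde\cost_t(A_t)-\widetilde\cost_t(A^\star),\\
E_t^+&=\sum_{(q,k)\in A^\star\setminus A_t}P(q)\big(\hat\mu_{t-1}(q,k)-\mu(q,k)\big),\\
E_t^-&=\sum_{(q,k)\in A_t\setminus A^\star}P(q)\big(\mu(q,k)-\hat\mu_{t-1}(q,k)\big).
\end{align*}
In Steps 3 and 4, sums over $t$ run from $L+1$ to $T$.

\emph{Step 3: errors in the frequencies.} Let $m(q)=\min_k\hat\mu_{t-1}(q,k)\in[0,1]$ and $d(q)=\one(q\in U_t)-\one(q\in U^\star)$. The configuration $A_t$ uses models of smallest estimated cost. Also, $\sum_q\hat P_{t-1}(q)(B_1+Dm(q))d(q)\le0$ by Step~1. These two facts give
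\[
F_t\le\sum_qP(q)(B_1+Dm(q))d(q)\le\sum_q\big(P(q)-\hat P_{t-1}(q)\big)(B_1+Dm(q))d(q).
\]
The part with coefficient $B_1$ has expectation at most $B_2\phi_{t-1}$, by Lemma~\ref{lem:freq}(a) and the identity $\E\hat P_{t-1}(U^\star)=P(U^\star)$.

For the part with coefficient $D$, note that $d$ has at most $2\min\{L,M\}\le4\alpha L\le4\alpha H$ nonzero entries, and that $\E\|P-\hat P_{t-1}\|_2\le(t-1)^{-1/2}$. By Cauchy--Schwarz, this part has expectation at most $2D\sqrt{\alpha H/(t-1)}$. Summing and using \eqref{eq:phisum},
\begin{equation}\label{eq:F}
\sum_t\E F_t\le B_2\big(12L+11\sqrt{\alpha VT}\big)+4D\sqrt{\alpha HT}.
\end{equation}

\emph{Step 4: errors in the costs.} We may generate the normalized costs of each pair $(q,k)$ in advance as an i.i.d.\ sequence, whose $s$th entry is revealed by the $s$th call. Let $\ell_s(q,k)$ be the corresponding sequence of Lemma~\ref{lem:index}. Then $\hat\mu_t(q,k)=\ell_s(q,k)$, where $s$ is the number of calls made to this pair in the first $t$ rounds.

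By Lemma~\ref{lem:index}(a), \eqref{eq:split} and \eqref{eq:small},
\begin{equation}\label{eq:plus}
\sum_t\E E_t^+\le1024\,\epsilon\,u(A^\star)\,T\le1024\,\epsilon\alpha T .
\end{equation}

Next put $y_t(q,k)=((1-2\epsilon)\mu(q,k)-\hat\mu_{t-1}(q,k))_+$, so that
\[
E_t^-\le2\epsilon\,u(A_t)+\sum_{(q,k)\notin A^\star}\one((q,k)\in A_t)P(q)y_t(q,k).
\]
By \eqref{eq:split} and \eqref{eq:small}, $\sum_t\E u(A_t)\le\alpha T+R/B_2$. Since $q_t$ is independent of $(A_t,y_t)$, every pair satisfies
\begin{align*}
\E\sum_t\one((q,k)\in A_t)P(q)y_t(q,k)
&=\E\sum_t\one\big((q,k)\in A_t,\ q_t=q\big)\,y_t(q,k)\\
&\le\E\sum_{s\ge0}\big((1-2\epsilon)\mu(q,k)-\ell_s(q,k)\big)_+\le\frac6\epsilon .
\end{align*}
The first inequality holds because each round counted by the indicator makes a new call to $(q,k)$, so each $s$ occurs at most once. The second is Lemma~\ref{lem:index}(b). There are $H$ pairs outside $A^\star$, and hence
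\begin{equation}\label{eq:minus}
\sum_t\E E_t^-\le2\epsilon\alpha T+2\epsilon R/B_2+6H/\epsilon .
\end{equation}

\emph{Step 5: conclusion.} Combine \eqref{eq:F}, \eqref{eq:plus} and \eqref{eq:minus}. Substituting $\epsilon=\frac1{16}\sqrt{H/(\alpha T)}$ and using $2\epsilon D/B_2\le1/8$ gives
\[
\frac78R\le B_2\big(12L+11\sqrt{\alpha VT}\big)+\Big(4+\frac{1026}{16}+96\Big)D\sqrt{\alpha HT}.
\]
Together with \eqref{eq:R}, this proves \eqref{eq:main}.

\medskip\noindent\textbf{Lower bound.}
We use three families of instances. The minimax regret is at least the average of the three resulting bounds.

\emph{Filling the cache.} Let $P$ be uniform on $L$ queries and let all costs equal $B_2$, so that $\cost^\star=0$. Since $|\cL_t|\le t-1$, round $t\le L$ is a miss with probability at least $1-(t-1)/L$. Therefore
\begin{equation}\label{eq:lb1}
\mathfrak R_K(T)\ge\tfrac12B_2\min\{L,T\}.
\end{equation}

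\emph{Frequencies.} Use the prior behind \eqref{eq:lbfreq} with $N=T$. The costs are constant, so each $\cL_t$ is a randomized function of $q_1,\dots,q_T$ and is thus an offline rule. Summing \eqref{eq:lbfreq} over the rounds gives
\begin{equation}\label{eq:lb2}
\mathfrak R_K(T)\ge\tfrac1{42}B_2\min\big\{\alpha T,\sqrt{\alpha VT}\big\}.
\end{equation}
If $\alpha T\ge V$, this minimum equals $\sqrt{\alpha VT}$. Otherwise $\sqrt{\alpha VT}\le V\le L$. In both cases, \eqref{eq:lb1} and \eqref{eq:lb2} give a lower bound of order $B_2\min\{T,L+\sqrt{\alpha VT}\}$.

\emph{Costs.} It remains to prove a lower bound of order $D\min\{\alpha T,\sqrt{\alpha HT}\}$ for $D>0$. If $K=1$ and $\alpha>1/2$, then $H=L\le2V$, and \eqref{eq:lb2} suffices. Otherwise put $r=\lfloor n/M\rfloor$ and $G=rK$. Then $G\ge2$ and $G\ge K/(2\alpha)$.

Let $P$ be uniform. Choose $M$ disjoint groups of $r$ queries, and let $\mathcal G_i$ be the set of $G$ query--model pairs of group $i$. Draw $v_i$ uniformly from $\mathcal G_i$, independently over $i$, and let $v=\{v_1,\dots,v_M\}$. Let the normalized costs be Bernoulli with means
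\[
\mu(q,k)=\tfrac12-\delta\one((q,k)\in v),\qquad\delta=\min\Big\{\frac14,\ \frac1{100}\sqrt{\frac{Kn}{\alpha T}}\Big\}.
\]
We bound the regret averaged over $v$, so we may assume that the policy is deterministic. Now let $A_t=\{(q,\pi_t(q)):q\notin\cL_t\}$, without padding. This set can have more than $M$ elements, since a policy may leave slots empty to gain information. The configuration $v$ is optimal, and
\begin{equation}\label{eq:gap}
\cost(\cL_t,\pi_t)-\cost^\star=\frac{B_1+D/2}n\big(|A_t|-M\big)+\frac{D\delta}n\big(M-|A_t\cap v|\big).
\end{equation}

Fix $i$ and condition on $(v_{i'})_{i'\ne i}$. Let $Y_i=\sum_{t\le T}|A_t\cap\mathcal G_i|$. Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{s\le t}|A_s\cap\mathcal G_i|\le8T$. The event $\{t\le\sigma\}$ is determined by the first $t-1$ rounds, so $\sigma$ is a stopping time. For $j\in\mathcal G_i$, put $T_j=\sum_{t\le\sigma}\one(j\in A_t)$. Then $\sum_jT_j\le\min\{8T,Y_i\}$.

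Let $\PP_j$ be the law of the history up to round $\sigma$ when $v_i=j$. Let $\PP_0$ be its law when all means in $\mathcal G_i$ equal $1/2$ and the other means are unchanged. A pair in $A_t$ is observed in round $t$ with probability $1/n$. The chain rule therefore gives
\[
\KL(\PP_0\|\PP_j)=\frac{\E_0T_j}n\cdot\frac12\log\frac1{1-4\delta^2}\le\frac{4\delta^2\,\E_0T_j}n .
\]
By Pinsker's and Jensen's inequalities,
\[
\frac1G\sum_j\TV(\PP_0,\PP_j)\le4\delta\sqrt{\frac T{Gn}}\le4\delta\sqrt{\frac{2\alpha T}{Kn}}\le\frac1{16}.
\]
The variables $h_j=T_j-G^{-1}\sum_{j'}T_{j'}$ are functions of the stopped history. They lie in $[-T,T]$ and sum to zero. Hence
\[
\frac1G\sum_j\E_jh_j\le\frac1G\sum_j\big(\E_0h_j+2T\,\TV(\PP_0,\PP_j)\big)\le\frac T8 .
\]
Averaging over all of $v$ and using $G\ge2$, we get $\E T_{v_i}\le\frac12\E Y_i+T/8$. There are rounds after $\sigma$ only if $Y_i>8T$, and in that case their number is at most $T\le Y_i/8$. Thus
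\[
\E\sum_{t\le T}\one(v_i\in A_t)\le\frac58\E Y_i+\frac T8 .
\]
Let $\Delta=\E\sum_{t\le T}(|A_t|-M)\ge0$. The groups are disjoint, so $\sum_i\E Y_i\le MT+\Delta$. Summing the last display over $i$ gives
\[
\E\sum_{t\le T}|A_t\cap v|\le\frac34MT+\frac58\Delta .
\]
By \eqref{eq:gap}, the average regret is at least
\[
\frac Dn\Big[\Big(\frac12-\frac{5\delta}8\Big)\Delta+\frac{\delta MT}4\Big]\ge\frac{D\delta\alpha T}4\ge\frac D{400}\min\big\{\alpha T,\sqrt{\alpha KnT}\big\}.
\]
Since $Kn\ge H$, the proof is complete.
\end{proof}

\end{document}
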